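\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Short Proof of Local Convergence for\\ Hessian-Aware Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hessian-aware zeroth-order optimization draws Gaussian search directions whose covariance is the inverse of an approximate Hessian.
Ye, Huang, Fang, Li and Zhang showed that, near the minimizer of a smooth strongly convex function, one step contracts the expected optimality gap by a factor $1-b\rho/(64(d+2))$, up to a finite-difference error.
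Here $d$ is the dimension, $b$ is the batch size and $\rho$ is the quality of the approximation.
We give a short and elementary proof of their theorem with all of its constants.
The proof consists of one Taylor expansion, one chi-square calculation and one comparison of matrices.
It also gives a smaller error term and a larger radius of convergence, which does not depend on $d$, $b$ or $\rho$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d} f(x),
\end{equation}
where $f$ is smooth and strongly convex and an algorithm may evaluate $f$ but not its derivatives.
A standard approach is to move along Gaussian directions weighted by finite differences \citep{NS17,GL13}.
Its speed is limited by the condition number of $f$.

To remove this limitation, \citet{Ye18} shape the directions by a positive definite approximation $\tH_t$ of the Hessian at the current point.
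Their algorithm, \texttt{ZO-HessAware}, takes the step
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\frac{\eta}{b}\sum_{i=1}^b\frac{f(x_t+\mu\tH_t^{-1/2}u_i)-f(x_t)}{\mu}\,\tH_t^{-1/2}u_i,
\end{equation}
where $u_1,\dots,u_b\sim N(0,I_d)$ are independent, $\eta$ is the step size and $\mu>0$ is the difference parameter.
The approximation is required to satisfy
\begin{equation}\label{eq:prec}
\rho\tH_t\preceq\nabla^2f(x_t)\preceq(2-\rho)\tH_t
\qquad\text{and}\qquad
\zeta I_d\preceq\tH_t,
\end{equation}
with $0<\rho\le1$ and $\zeta>0$.
Their main theorem \citep[Theorem~1]{Ye18} says that near the minimizer each step shrinks the expected gap by the factor $1-b\rho/(64(d+2))$, up to an error that vanishes with $\mu$.
This is the source of the iteration complexity $O\bigl(\frac{d}{b\rho}\log\frac1\epsilon\bigr)$, in which $1/\rho$ has replaced the condition number.

The original proof has two long parts.
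The first bounds the bias, the second moment and the third moment of the gradient estimate separately, using Gaussian smoothing and the formulas of \citet{Mag78} for products of quadratic forms.
The second expands the gradient around the minimizer into three terms, and tracks their products through both a lower and an upper bound on its norm.
We replace each part by a few lines.

\subsection{Main Contribution}

\begin{enumerate}[(i)]
\item \emph{One moment estimate.}
The squared length of the leading part of the gradient estimate is a multiple of $X(X+Y)$, where $X$ and $Y$ are independent chi-square variables.
This gives an $L^3$ bound so accurate that it controls the quadratic and the cubic Taylor terms together.
We need neither a variance calculation nor a smoothed objective.

\item \emph{One matrix comparison.}
The gradient equals $M(x_t-x^\star)$ for an averaged Hessian $M$, and $\frac{2\rho}{3}\tH_t\preceq M\preceq3\tH_t$.
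Inverting this relation gives both bounds on the gradient, with no remainder terms.

\item \emph{A stronger theorem.}
For the same step size and contraction factor, Theorem~\ref{thm:local} has a smaller additive error and a radius at least $64/3$ times the original one.
The restriction of the radius in terms of $d$ and $b$ disappears.
The original statement is Corollary~\ref{cor:original}.
\end{enumerate}

\subsection{Related Work}

The closest work is \citet{Ye18}, from which we take the algorithm, the hypotheses, and the plan of combining a cubic Taylor bound with a lower bound on the preconditioned gradient.
All comparisons below are with that arXiv version.
We have not compared with the text of the later journal version \citep{Ye25}.

Other analyses of curvature in derivative-free methods prove different statements.
\citet{SMG12} analyze random search in a variable metric with line searches.
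\citet{YCC25} treat a Hessian-aware method with central differences and obtain high-probability bounds, for batches large enough to satisfy a sketching inequality for matrix products.
\citet{Aki26} treats the unpreconditioned two-point method under a bound on the trace norm of the Hessian.
We know of no earlier short proof for the forward-difference step \eqref{eq:update} with every batch size $1\le b\le d+2$.

The tools we use are classical, and our contribution is the way they are combined.
Splitting a difference quotient into a directional derivative and a remainder is standard; see \citet{NS17} and \citet{YCC25}.
The chi-square representation is the first step of the decomposition of a Wishart matrix due to \citet{Bar33}.
The averaged Hessian comes from the textbook analysis of Newton's method \citep{Nes04}, and multiplicative comparison of Hessians at different points underlies the work of \citet{KSJ18} and \citet{GKLR19}.

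\vspace{.1in}
\noindent\textbf{Organization.}
Section~\ref{sec:NP} fixes the assumptions and lists the standard facts we use.
Section~\ref{sec:main} states two lemmas, the theorem and its consequences, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in Appendices~\ref{app:lemmas} and~\ref{app:rate}.

\section{Notation and Preliminaries}\label{sec:NP}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix.
For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semi-definite.
Recall that $P\preceq Q$ implies $Q^{-1}\preceq P^{-1}$ when $P$ is positive definite.
For a random vector $Z$, let $\norm{Z}_{L^k}=(\EE\norm{Z}^k)^{1/k}$.

\subsection{Properties of Smoothness and Convexity}

Throughout, $f$ is $\tau$-strongly convex and $L$-smooth, and its Hessian is $\gamma$-Lipschitz.
That is, for all $x,y\in\RR^d$,
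\[
\tau I_d\preceq\nabla^2f(x)\preceq LI_d,
\qquad
\norm{\nabla^2f(x)-\nabla^2f(y)}\le\gamma\norm{x-y}.
\]
The minimizer is denoted by $x^\star$.
Taylor's formula gives, for all $x,s\in\RR^d$,
\begin{gather}
\left|f(x+s)-f(x)-\dotprod{\nabla f(x),s}\right|\le\frac L2\norm{s}^2,\label{eq:taylor2}\\
f(x+s)\le f(x)+\dotprod{\nabla f(x),s}+\frac12\dotprod{\nabla^2f(x)s,s}+\frac\gamma6\norm{s}^3.\label{eq:taylor3}
\end{gather}

\subsection{Gaussian Moments}

Let $W\sim\chi^2_n$, the law of the squared norm of a standard Gaussian vector in $\RR^n$.
For every integer $k\ge1$,
\begin{equation}\label{eq:chi}
\EE W^k=n(n+2)\cdots(n+2k-2)\le(n+k-1)^k,
\end{equation}
where the last step is the inequality of arithmetic and geometric means.

\section{Hessian-Aware Zeroth-Order Method}\label{sec:main}

Fix an iterate $x_t$ and a matrix $\tH_t$ satisfying \eqref{eq:prec}.
Until Section~\ref{subsec:iter}, expectations are over $u_1,\dots,u_b$ only.
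Put
\[
K=\tH_t^{-1/2},\qquad g=K\nabla f(x_t),\qquad \sigma=\frac{\mu L}{\zeta}.
\]
Since $\norm{K}^2\le1/\zeta$, Eqn.~\eqref{eq:taylor2} gives
\begin{equation}\label{eq:rem}
\frac{f(x_t+\mu Ku_i)-f(x_t)}{\mu}=\dotprod{g,u_i}+r_i,
\qquad |r_i|\le\frac\sigma2\norm{u_i}^2.
\end{equation}
The step \eqref{eq:update} is therefore
\begin{equation}\label{eq:split}
x_{t+1}=x_t-\eta K(A+B),
\qquad
A=\frac1b\sum_{i=1}^b\dotprod{g,u_i}u_i,
\qquad
B=\frac1b\sum_{i=1}^br_iu_i.
\end{equation}

\subsection{Properties of Estimated Gradient}\label{subsec:grad}

The vector $A+B$ estimates $g$.
The first lemma bounds its size and its correlation with $g$.

\begin{lemma}\label{lem:moments}
If $1\le b\le d+2$, then
\begin{align}
\norm{A}_{L^3}^2&\le\frac{3(d+2)}{b}\norm{g}^2,\label{eq:A}\\
\norm{B}_{L^3}&\le\frac\sigma2(d+4)^{3/2},\label{eq:B}\\
\EE\dotprod{g,A+B}&\ge\frac78\norm{g}^2-\frac{\sigma^2}{2}(d+1)^2.\label{eq:corr}
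\end{align}
\end{lemma}

The second lemma bounds $g$ itself from both sides.

\begin{lemma}\label{lem:gradient}
If $\gamma\norm{x_t-x^\star}\le\tau$, then
\[
\frac{2\rho}{3}\bigl(f(x_t)-f(x^\star)\bigr)\le\norm{g}^2\le3L\norm{x_t-x^\star}^2.
\]
\end{lemma}

\subsection{Local Convergence}\label{subsec:local}

\begin{theorem}\label{thm:local}
Let $f$ be $\tau$-strongly convex and $L$-smooth with a $\gamma$-Lipschitz Hessian, and let $\tH_t$ satisfy \eqref{eq:prec}.
Let $1\le b\le d+2$, $\eta=\frac{b}{16(d+2)}$ and $\mu>0$.
Suppose that
\begin{equation}\label{eq:radius}
\norm{x_t-x^\star}\le R:=\frac\tau\gamma\min\left(1,\sqrt{\frac\zeta L}\right),
\end{equation}
where $R=\infty$ if $\gamma=0$.
Then the step \eqref{eq:update} satisfies
\begin{equation}\label{eq:rate}
\EE\bigl[f(x_{t+1})-f(x^\star)\bigr]\le\left(1-\frac{b\rho}{64(d+2)}\right)\bigl(f(x_t)-f(x^\star)\bigr)+\bar\Delta_\mu,
\end{equation}
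where
\[
\bar\Delta_\mu=\frac{b(b+4)\mu^2L^2}{128\zeta^2}(d+4)+\frac{\gamma b^3\mu^3L^3}{6144\zeta^{9/2}}(d+4)^{3/2}.
\]
\end{theorem}

The main theorem of \citet{Ye18} is a special case.

\begin{corollary}[{\citealp[Theorem~1]{Ye18}}]\label{cor:original}
Theorem~\ref{thm:local} remains true when \eqref{eq:radius} is replaced by
\begin{equation}\label{eq:old_radius}
\norm{x_t-x^\star}\le\frac\rho\gamma\min\left(\frac{3\tau\zeta^{1/2}}{64L^{1/2}},\ \frac{d^{3/2}\zeta^2}{33L(d+2)b^2}\right)
\end{equation}
and $\bar\Delta_\mu$ is replaced by
\[
\Delta_\mu=b\left(\frac{\mu^2L^2}{64\zeta^2}(d+5)^2+\frac{\mu^2L^2}{128\zeta}(d+38)+\frac{\gamma b^2\mu^3L^3}{6144\zeta^{9/2}}(d+110)^{3/2}\right).
\]
\end{corollary}

\begin{remark}
We never use the second entry of the minimum in \eqref{eq:old_radius}, which decays like $d^{-3/2}$ when $b$ is of order $d$.
The original proof needs it because it bounds the third moment of the batch average by that of a single summand.
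This loses the factor $1/b$ in \eqref{eq:A}.
\end{remark}

\begin{remark}
The appendix of \citet{Ye18} arrives at the constant $3/256$ where \eqref{eq:old_radius} has $3/64$, and at one further term in $\Delta_\mu$.
Corollary~\ref{cor:original} is the stronger version, as printed in the statement of their theorem.
\end{remark}

\subsection{Iteration Complexity Analysis}\label{subsec:iter}

A random step may leave the ball \eqref{eq:radius}.
\citet[Remark~1]{Ye18} suggest rejecting any step that increases $f$, which leads to Algorithm~\ref{alg:zoha}.
Its iterates stay in the initial sublevel set, so Theorem~\ref{thm:local} can be applied at every step.

\begin{algorithm}[htb]
\caption{\texttt{ZO-HessAware} with rejection of ascent steps \citep{Ye18}}
\label{alg:zoha}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x_0$, batch size $b$, step size $\eta$, difference parameter $\mu$.
\FOR{$t=0,\dots,T-1$}
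\STATE Obtain a matrix $\tH_t$ for which \eqref{eq:prec} holds.
\STATE Draw fresh $u_1,\dots,u_b\sim N(0,I_d)$ and let $y_t$ be the right-hand side of \eqref{eq:update}.
\STATE Set $x_{t+1}=y_t$ if $f(y_t)\le f(x_t)$, and $x_{t+1}=x_t$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:iter}
Run Algorithm~\ref{alg:zoha} with $b$ and $\eta$ as in Theorem~\ref{thm:local}, and with the same $\rho$ and $\zeta$ at every step.
Put $\theta=\frac{b\rho}{64(d+2)}$.
If $f(x_0)-f(x^\star)\le\tau R^2/2$, then
\[
\EE\bigl[f(x_T)-f(x^\star)\bigr]\le(1-\theta)^T\bigl(f(x_0)-f(x^\star)\bigr)+\frac{\bar\Delta_\mu}{\theta}.
\]
\end{corollary}

If $\mu$ is so small that $\bar\Delta_\mu\le\theta\epsilon/2$, the expected gap is at most $\epsilon$ as soon as
\[
T\ge\frac{64(d+2)}{b\rho}\log\frac{2(f(x_0)-f(x^\star))}{\epsilon}.
\]
This is the complexity $O\bigl(\frac{d}{b\rho}\log\frac1\epsilon\bigr)$ quoted in the introduction.
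Each iteration uses $b+1$ new function values, besides those spent on $\tH_t$.

\section{Conclusion}\label{sec:conclusion}

The local convergence of \texttt{ZO-HessAware} follows from a single Taylor expansion, once the step is measured in $L^3$ and the gradient is written with an averaged Hessian.
The argument recovers the theorem of \citet{Ye18} with its constants, and shows that neither the dimension nor the batch size has to restrict the radius.
It applies to any construction of the approximate Hessian that guarantees \eqref{eq:prec}.

\appendix

\section{Proof of Section~\ref{subsec:grad}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:moments}}

\begin{proof}
For \eqref{eq:A}, rotate the coordinates so that $g$ points along the first axis.
Let $a_i$ be the first coordinate of $u_i$, so that $A=\frac{\norm{g}}{b}\sum_ia_iu_i$.
The first coordinate of $\sum_ia_iu_i$ is $X=\sum_ia_i^2\sim\chi_b^2$.
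Given $a_1,\dots,a_b$, its other $d-1$ coordinates are independent $N(0,X)$ variables.
Hence
\[
\norm{A}^2=\frac{\norm{g}^2}{b^2}\,X(X+Y),
\]
where $Y\sim\chi^2_{d-1}$ is independent of $X$ (and $Y=0$ if $d=1$).
Since $X+Y\sim\chi^2_{b+d-1}$, the Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
\norm{A}_{L^3}^2\le\frac{\norm{g}^2}{b^2}\bigl(\EE X^3\cdot\EE(X+Y)^3\bigr)^{1/3}\le\frac{(b+2)(b+d+1)}{b^2}\norm{g}^2.
\]
This proves \eqref{eq:A}, because $3b(d+2)-(b+2)(b+d+1)=(b-1)(2d+2-b)\ge0$.

For \eqref{eq:B}, the triangle inequality in $L^3$, \eqref{eq:rem} and \eqref{eq:chi} give
\[
\norm{B}_{L^3}\le\norm{r_1u_1}_{L^3}\le\frac\sigma2\norm{u_1}_{L^9}^3\le\frac\sigma2\norm{u_1}_{L^{10}}^3\le\frac\sigma2(d+4)^{3/2}.
\]

For \eqref{eq:corr}, note that $\EE\dotprod{g,A}=\EE\dotprod{g,u_1}^2=\norm{g}^2$.
By Cauchy--Schwarz, \eqref{eq:rem} and \eqref{eq:chi},
\[
\left|\EE\dotprod{g,B}\right|=\left|\EE\bigl[r_1\dotprod{g,u_1}\bigr]\right|\le\frac\sigma2(d+1)\norm{g}\le\frac18\norm{g}^2+\frac{\sigma^2}{2}(d+1)^2.\qedhere
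\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gradient}}

\begin{proof}
Let $v=x_t-x^\star$, $H=\nabla^2f(x_t)$ and $M=\int_0^1\nabla^2f(x_t-sv)\,ds$, so that $\nabla f(x_t)=Mv$.
We have $\norm{M-H}\le\gamma\norm{v}/2\le\tau/2$, while $M\succeq\tau I_d$ and $H\succeq\tau I_d$.
Thus $H\preceq\frac32M$ and $M\preceq\frac32H$, and \eqref{eq:prec} gives $\frac{2\rho}{3}\tH_t\preceq M\preceq3\tH_t$.
Inverting,
\[
\frac{2\rho}{3}M^{-1}\preceq\tH_t^{-1}\preceq3M^{-1}.
\]
Evaluating these quadratic forms at $\nabla f(x_t)=Mv$ yields
\[
\frac{2\rho}{3}\dotprod{Mv,v}\le\norm{g}^2\le3\dotprod{Mv,v}.
\]
Finally, $f(x_t)-f(x^\star)\le\dotprod{\nabla f(x_t),v}=\dotprod{Mv,v}\le L\norm{v}^2$ by convexity and $M\preceq LI_d$.
\end{proof}

\section{Proof of Convergence Rate}\label{app:rate}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Increasing $\zeta$ can only enlarge $R$ and reduce $\bar\Delta_\mu$, so we may assume that $\zeta$ is the smallest eigenvalue of $\tH_t$.
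Then $\tau\le2\zeta$ by \eqref{eq:prec}.
Put $\Gamma=\gamma\zeta^{-3/2}$.
Since $K\nabla^2f(x_t)K\preceq2I_d$ and $\norm{K}=\zeta^{-1/2}$, Eqns.~\eqref{eq:taylor3} and~\eqref{eq:split} give
\[
f(x_{t+1})\le f(x_t)-\eta\dotprod{g,A+B}+\norm{\eta(A+B)}^2+\frac\Gamma6\norm{\eta(A+B)}^3.
\]
Let $p=\eta\norm{A}_{L^3}$ and $q=\eta\norm{B}_{L^3}$.
For $k=2,3$ we have $\EE\norm{\eta(A+B)}^k\le(p+q)^k\le2^{k-1}(p^k+q^k)$.
Taking expectations and using \eqref{eq:corr},
\begin{equation}\label{eq:master}
\EE f(x_{t+1})\le f(x_t)-\frac78\eta\norm{g}^2
+\underbrace{2p^2+\frac23\Gamma p^3}_{T_1}
+\underbrace{\frac{\eta\sigma^2}{2}(d+1)^2+2q^2+\frac23\Gamma q^3}_{T_2}.
\end{equation}

By \eqref{eq:A} and the choice of $\eta$, we have $p^2\le\frac{3}{16}\eta\norm{g}^2$.
Together with $\eta\le\frac1{16}$, the upper bound of Lemma~\ref{lem:gradient} and \eqref{eq:radius}, this gives
\[
\Gamma p\le\frac{\sqrt3}{16}\Gamma\norm{g}\le\frac3{16}\cdot\frac{\gamma\sqrt L\norm{x_t-x^\star}}{\zeta^{3/2}}\le\frac{3\tau}{16\zeta}\le1.
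\]
Therefore $T_1\le\frac83p^2\le\frac12\eta\norm{g}^2$.

Next, $\eta(d+1)\le b/16$ and $\eta(d+4)\le b/8$.
In particular $q\le b\sigma\sqrt{d+4}/16$ by \eqref{eq:B}, and so
\[
T_2\le\frac{b\sigma^2(d+4)}{32}+\frac{b^2\sigma^2(d+4)}{128}+\frac{\Gamma b^3\sigma^3(d+4)^{3/2}}{6144}=\bar\Delta_\mu.
\]

Substituting into \eqref{eq:master} and using the lower bound of Lemma~\ref{lem:gradient},
\[
\EE f(x_{t+1})\le f(x_t)-\frac38\eta\norm{g}^2+\bar\Delta_\mu
\le f(x_t)-\frac{\eta\rho}{4}\bigl(f(x_t)-f(x^\star)\bigr)+\bar\Delta_\mu.
\]
Since $\eta\rho/4=b\rho/(64(d+2))$, this is \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
From $\rho\zeta I_d\preceq\nabla^2f(x_t)\preceq LI_d$ we get $\rho\zeta\le L$.
As $\rho\le1$, it follows that $\rho\sqrt{\zeta/L}\le\min(1,\sqrt{\zeta/L})$.
So the right-hand side of \eqref{eq:old_radius} is at most $\frac3{64}R$, and Theorem~\ref{thm:local} applies.
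Moreover $(b+4)(d+4)\le(d+6)(d+4)\le(d+5)^2$.
Hence the two terms of $\bar\Delta_\mu$ are at most the first and third terms of $\Delta_\mu$, respectively.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iter}}

\begin{proof}
The values $f(x_t)$ never increase, so strong convexity gives
\[
\frac\tau2\norm{x_t-x^\star}^2\le f(x_t)-f(x^\star)\le\frac\tau2R^2
\]
for every $t$.
Thus Theorem~\ref{thm:local} applies to $y_t$, conditionally on $x_t$ and $\tH_t$.
Since $f(x_{t+1})\le f(y_t)$, the numbers $\delta_t=\EE[f(x_t)-f(x^\star)]$ satisfy $\delta_{t+1}\le(1-\theta)\delta_t+\bar\Delta_\mu$.
Iterating this inequality proves the claim.
\end{proof}

\end{document}
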